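# Fair-PAC Learning over Arbitrary Populations and the Price of Inequality Aversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair-PAC learning seeks a model that optimizes a weighted $p$-power-mean of per-group utilities (welfare, $p\le1$) or losses (malfare, $p\ge1$). Existing guarantees require data from every group, and for welfare they become exponential near the Nash case $p=0$. We determine the *total* sample complexity when the learner may randomize and the population is arbitrary, with any weights and any number of groups, even infinitely many. For binary classes of VC dimension $d$ and every real $p$, it is

$$\tilde\Theta_p\!\left(d\big/\varepsilon^{\,1+\max\{1,\,|1-p|\}}\right).$$

Fair learning thus has the rate of ordinary PAC learning exactly when the *inequality aversion* $|1-p|$ is at most one. There is no singularity at $p=0$: Nash welfare is the most egalitarian power mean with this rate. Our learner queries a random group until the current model satisfies it, and turns the waiting time into a weight. We also show that learners which draw equally many samples from each queried group cannot attain the PAC rate for Nash welfare.

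## 1 INTRODUCTION

The axioms of cardinal welfare single out the weighted power means as objectives for fair machine learning, and fair-PAC (FPAC) learning asks how much data is needed to optimize them. Cousins [2023] bounds this quantity through Hölder continuity. The resulting picture is that malfare is easy, welfare is harder, and welfare near $p=0$ is exponentially harder, with a cost governed by $1/|p|$ or by the least weight $w_{\min}$.

The axioms of that paper suggest a more demanding question. They admit countably infinite populations. Moreover, *weighted decomposability* says that splitting a group into identical subgroups leaves the objective unchanged. Splitting nevertheless increases the group count $g$ and decreases $w_{\min}$, so the known sample bounds diverge on a task that has not changed. We therefore ask what a fairness concept costs *regardless of the population to which it is applied*.

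We answer this for every real $p$, up to logarithmic factors. The table compares our result for binary classification with the bounds of Cousins [2021; 2023, thm. 4.4], omitting logarithms.

| Objective | Earlier bound, for **each** group | Optimal bound, over **all** groups |
|---|---|---|
| Welfare, $p<0$ | $d\,w_{\min}^{2/p}\,\varepsilon^{-2}$ | $d\,\varepsilon^{-(2-p)}$ |
| Welfare, $p=0$ | $d\,(2/\varepsilon)^{2/w_{\min}}$ | $d\,\varepsilon^{-2}$ |
| Welfare, $0<p\le1$ | $d\,(2/(p\varepsilon))^{2/p}$ | $d\,\varepsilon^{-2}$ |
| Malfare, $p\ge1$ | $d\,\varepsilon^{-2}$ | $d\,\varepsilon^{-\max\{2,p\}}$ |

Our learners differ from the earlier ones in two ways. They return randomized models, and they decide adaptively how long to sample each group. Neither deterministic models nor equal sample sizes suffice for the Nash bound. Our benchmark is also stronger, as we compete with the best *lottery* over the class.

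Proofs are collected in appendix A. Our contributions are the following.

1) Section 3 states the sample complexity of every power mean, and derives a learning-theoretic characterization of Nash welfare.

2) Section 4 gives the learners. They apply to all bounded utilities and losses of finite pseudo-dimension, with welfare error measured by a uniform subsidy.

3) Section 5 gives matching lower bounds against all adaptive, improper learners, and a polynomial separation from equal per-group sampling.

## 2 RELATED WORK

FPAC learning was developed by Cousins [2021, 2022, 2023]. Our sampling model is that of collaborative and multi-distribution learning [Blum et al., 2017, Haghtalab et al., 2022]. There the egalitarian objective has total sample complexity $\tilde\Theta((d+g)/\varepsilon^2)$ [Z. Zhang et al., 2024; see also Peng, 2024], so dependence on $g$ is unavoidable at $p=\pm\infty$. For bandits with general utilities, M. Zhang et al. [2024] show that Nash welfare regret over $T$ rounds scales as $T^{1-1/g}$. Sarkar et al. [2026] obtain tight bandit bounds for power means taken across rounds rather than groups.

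Bounds independent of population size are known when a sampled individual reveals their *entire* loss function or preference, as in committee elections [Xia, 2025, Kehne, 2026]. The closest such result is that of Duchi and Namkoong [2021], whose rates for distributionally robust objectives already exhibit the malfare exponent $\max\{2,p\}$. Here a query reveals only one noisy example. Multilevel methods handle nested expectations of this kind [Hu et al., 2021], but their bounds involve Lipschitz or smoothness constants that grow polynomially in $1/\varepsilon$ for our welfare objectives.

Our algorithms combine known devices. Estimation by waiting times goes back to Haldane [1945], and appears in online learning as geometric resampling [Neu and Bartók, 2013]. Binomial series underlie Bernoulli factories for powers [Mendo, 2019], and randomized truncation is standard [Rhee and Glynn, 2015]. Related series and adaptive sampling are used to optimize log success probabilities in reinforcement learning [Xiong et al., 2025, Tajwar et al., 2026]. Our update rules come from the second-order analysis of prediction with experts [Cesa-Bianchi et al., 2007]. Shifting utilities to smooth Nash welfare appears in Fain et al. [2018].

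The new element of the upper bounds is that the sampling cost and the variance of the waiting times can both be charged to the welfare gained from an $\varepsilon$ subsidy. The lower bounds show that the resulting exponent is exact.

## 3 ON POPULATION-FREE LEARNABILITY

### 3.1 Populations and Lotteries

Fix a hypothesis class $\mathcal H$ and a sentiment function $u(h,z)\in[0,1]$, read as utility if $p\le1$ and as loss if $p>1$. In binary classification, $z$ is a labeled example and $u$ is accuracy or error, respectively. We make the usual measurability assumptions.

A *population* is a finite or countable set of groups $i$, with positive weights $w_i$ summing to one and distributions $\mathcal D_i$. We write $\mathbb E_i$ for expectation over $i\sim\boldsymbol w$. A *lottery* $\pi$ is a finitely supported distribution on $\mathcal H$. We set

$$u(\pi,z)\doteq\mathbb E_{h\sim\pi}u(h,z),\qquad u_i(\pi)\doteq\mathbb E_{z\sim\mathcal D_i}u(\pi,z),$$

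and likewise for any randomized predictor. The power means are

$$\mathrm M_p(\boldsymbol u)\doteq(\mathbb E_i\,u_i^p)^{1/p},\qquad \mathrm M_0(\boldsymbol u)\doteq\exp(\mathbb E_i\ln u_i),$$

with the limiting conventions at zero. They are monotone and positively homogeneous. Throughout,

$$a\doteq|1-p|,\qquad \bar a\doteq\max\{1,a\},\qquad \kappa\doteq1+\bar a .$$

For welfare, $a$ is the inequality aversion of Atkinson [1970].

**Definition 3.1** (Population-Free FPAC Learning). A learner knows $\boldsymbol w$, and at each step selects a group $i$ and receives an independent sample from $\mathcal D_i$. It is *$(\varepsilon,\delta)$-correct with budget $N$* if, for every population,

1) it draws at most $N$ samples in total; and

2) with probability at least $1-\delta$, it returns a randomized predictor $f$ such that $\mathrm M_p(\boldsymbol u(f))\ge\sup_\pi\mathrm M_p(\boldsymbol u(\pi))-\varepsilon$ if $p\le1$, or $\mathrm M_p(\boldsymbol u(f))\le\inf_\pi\mathrm M_p(\boldsymbol u(\pi))+\varepsilon$ if $p>1$.

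Let $N_p(d,\varepsilon)$ be the least budget with which every binary class of VC dimension at most $d$ has an $(\varepsilon,\frac14)$-correct learner.

Randomized output is needed for $p\le0$. Take two hypotheses that agree at one point and differ at a second. Place $g-1$ groups at the first point with the agreed label, and one randomly chosen group at the second with a random label. The optimal welfare is $1$, but for $g\gg N$ a deterministic classifier has welfare $0$ with probability at least about $\frac12$.

### 3.2 The Sample Complexity of the Power Mean

**Theorem 3.2** (The Price of Inequality Aversion). For each $p\in\mathbb R$ there are $c_p,C_p,\varepsilon_p>0$ such that, for all $d\ge1$ and $0<\varepsilon\le\varepsilon_p$,

$$c_p\,\frac{d}{\varepsilon^{\kappa}}\ \le\ N_p(d,\varepsilon)\ \le\ C_p\,\frac{d}{\varepsilon^{\kappa}}\log^{j}\frac1\varepsilon ,$$

where $j=2$ if $1<p<2$, and $j=1$ otherwise. The constant $C_p$ is bounded on bounded sets of $p$.

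In particular, nothing diverges as $p\to0$. Welfare and malfare functions of equal inequality aversion also have the same exponent.

### 3.3 Consequences for the Axioms

Cousins [2023] proposes two optional axioms for welfare. *Zero barrier* requires welfare to vanish as any one group's utility vanishes. *Finite ceiling* requires it to stay bounded as any one group's utility diverges. By lemma 3.9 of that paper, a power mean satisfies the first iff $p\le0$, and the second iff $p<0$.

Say that $\mathrm M_p$ has the *PAC rate* if $N_p(d,\varepsilon)=O(d\varepsilon^{-2}\operatorname{polylog}\frac1\varepsilon)$. Theorem 3.2 immediately gives the following.

**Corollary 3.3** (Characterizing Nash Welfare).

1) A power-mean welfare function has the PAC rate iff it violates finite ceiling.

2) Nash welfare is the only one that has the PAC rate and satisfies zero barrier.

3) A power-mean malfare function has the PAC rate iff $p\le2$.

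## 4 LEARNING FROM WAITING TIMES

### 4.1 Welfare

At the margin, $\mathrm M_p$ weights a group of utility $x$ in proportion to $x^{p-1}$. Estimating this weight accurately for each sampled group is too expensive, so we generate a random weight with the correct mean. For $s\in\mathbb R$, let $b_k(s)\doteq\prod_{j=1}^{k-1}(1-s/j)$. The binomial series states that

$$\sum_{k\ge1}b_k(s)(1-x)^{k-1}=x^{s-1}\qquad(0<x\le1).\tag{1}$$

**Algorithm 4.1** (Waiting-Time Learner). The input is a finite class $\mathcal H'$, parameters $p\le1$ and $\varepsilon\le\frac12$, and a budget $N$. Set

$$v\doteq\frac u2,\qquad\eta\doteq\frac\varepsilon4,\qquad\beta\doteq\frac{\eta^{\bar a}}{4\,\Gamma(2\bar a+1)}\le\frac\eta8 .$$

Let $\pi_1$ be uniform on $\mathcal H'$. In round $t=1,2,\dots$:

1) Draw a group $i\sim\boldsymbol w$.

2) For $k=1,2,\dots$, draw $z\sim\mathcal D_i$ and toss a coin with heads probability $v(\pi_t,z)+\eta$. On heads, stop. On tails, stop with probability $\max\{0,p\}/k$. Let $T_t$ be the number of tosses.

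3) Set $A_t\doteq T_t$ if $p\ge0$, and $A_t\doteq b_{T_t}(-a)$ if $p<0$.

4) Draw a fresh $z_t\sim\mathcal D_i$, and set $\pi_{t+1}(h)\propto\pi_t(h)\,\big(1+\beta A_t\,v(h,z_t)\big)$.

When the $N$th sample is drawn, say in round $n$, halt and return $\hat\pi\doteq\frac1n\sum_{t\le n}\pi_t$.

At $p=0$, a group's weight is simply the time it waits to be satisfied. The next lemma controls the mean and variance of these weights, and the cost of producing them.

**Lemma 4.2** (Waiting-Time Weights). Suppose the tosses in step 2 are independent with heads probability $x\in[\eta,1]$, and let $y\doteq x+\eta/(2\bar a)$. Then

1) $\mathbb E A=x^{-a}$;

2) $\mathbb E[A-\beta A^2]\ge(1-\beta)\,y^{-a}$; and

3) $\mathbb E(1+\eta/2)^T\le1+\eta\,x^{-a}$.

Item 2 is the key step. It shows that the variance penalty of the update amounts to evaluating the marginal weight at a slightly larger utility. A uniform subsidy therefore absorbs it.

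**Theorem 4.3** (Population-Free Welfare Learning). Suppose $p\le1$, $\varepsilon,\delta\in(0,\frac12]$, and $\{u(h,\cdot):h\in\mathcal H\}$ has pseudo-dimension at most $d$, where $d\ge1$. With

$$C_p\,\frac{d\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon^{\kappa}}$$

samples from any population, one can find a lottery $\hat\pi$ such that, with probability at least $1-\delta$,

$$\mathrm M_p\big(\boldsymbol u(\hat\pi)+\varepsilon\boldsymbol 1\big)\ \ge\ \sup_\pi\mathrm M_p(\boldsymbol u(\pi)).\tag{2}$$

For finite $\mathcal H$, $C_p\,\varepsilon^{-\kappa}\log(|\mathcal H|/\delta)$ samples suffice.

Thus paying every group $\varepsilon$ compensates for all estimation error. In classification, the learner can pay this subsidy itself by occasionally guessing.

**Corollary 4.4** (From Subsidies to Additive Error). Suppose a known predictor $f_0$ gives every group utility at least $\gamma>0$. If $\hat\pi$ satisfies (2), then using $f_0$ with probability $\varepsilon/(\gamma+\varepsilon)$, and $\hat\pi$ otherwise, loses at most $\varepsilon/\gamma$ welfare. In binary classification, a fair coin gives $\gamma=\frac12$.

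### 4.2 Malfare

For $p>1$, a group with loss $x$ has marginal weight $x^a$. Long waits now signal unimportant groups, so they must be truncated or made rare.

**Lemma 4.5** (Malfare Weights). Suppose $p>1$ and $\varepsilon\in(0,\frac12]$. From a coin with unknown heads probability $x\in[0,1]$, one can generate $A\in[0,B]$, where $B\doteq2\varepsilon^{a-\bar a}$, such that

$$\mathbb EA\le x^a,\qquad x\,\mathbb EA\ge x^p-\varepsilon^p,\qquad x\,\mathbb EA^2\le x^{2a+2-\kappa}.$$

The expected number of tosses is $O(\log\frac1\varepsilon)$ if $p<2$, and at most $p$ if $p\ge2$.

**Theorem 4.6** (Population-Free Malfare Learning). Suppose $p>1$, $\varepsilon\in(0,\frac12]$, and the loss class has pseudo-dimension at most $d$, where $d\ge1$. There is an $(\varepsilon,\frac14)$-correct learner with budget $C_p\,d\varepsilon^{-\kappa}\log^j\frac1\varepsilon$, with $j$ as in theorem 3.2.

## 5 LIMITS OF FAIR LEARNING

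**Theorem 5.1** (Lower Bounds). Fix $p$, and let $\varepsilon$ be sufficiently small in terms of $p$. For each item below and each $d\ge1$, there is a binary class of VC dimension $d$ on which every $(\varepsilon,\frac14)$-correct learner must, in the worst case,

1) draw $\Omega(d/\varepsilon^2)$ samples;

2) query $\Omega_p(d/\varepsilon^{p})$ distinct groups, if $p>1$;

3) query $\Omega_p(d/\varepsilon^{2-p})$ distinct groups, if $p\le0$.

Item 1 is classical, and item 2 adapts the rare-point construction of Ehrenfeucht et al. [1989].

Item 3 explains the threshold at Nash welfare. Under aversion $a\ge1$, a minority of total weight about $\varepsilon^a$ is entitled to utility about $\varepsilon$. A lottery can supply this by alternating among $1/\varepsilon$ models, each with $d$ parameters that only the minority can reveal. The learner must therefore find about $d/\varepsilon$ minority groups, at a cost of $\varepsilon^{-a}$ queries apiece.

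Earlier FPAC learners take the same number of samples from each group. Even when combined with subsampling of groups, this loses a polynomial factor.

**Theorem 5.2** (Equal Sampling Is Suboptimal). Let $p=0$, and consider the class of theorem 5.1, item 3. An $(\varepsilon,\frac14)$-correct learner that queries $n$ groups and draws $m$ samples from each, for fixed $n$ and $m$, must have $nm=\Omega(d/\varepsilon^{5/2})$.

## 6 CONCLUSION

Over arbitrary populations, the sample complexity of fair classification is determined, up to logarithms, by the dimension of the class, the accuracy, and the inequality aversion of the objective. Aversion up to one preserves the PAC rate, and each further unit costs a factor of $1/\varepsilon$, for welfare and malfare alike. Nash welfare lies exactly on the boundary.

Two questions remain. Our bounds for VC classes leave a logarithmic gap. Our learners also maintain weights on a cover whose size can be exponential in $d$, and we do not know whether polynomially many calls to a risk-minimization oracle can achieve the same sample complexity.

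## A Proof Compendium

Appendix A.1 treats the learners, and appendix A.2 treats the lower bounds and completes theorem 3.2.

### A.1 Analysis of the Learners

We begin with a standard reduction to finite classes. The pseudo-dimension is the VC dimension of the sets $S_h\doteq\{(z,t):0\le t<u(h,z)\}$. In binary classification it equals the VC dimension of $\mathcal H$.

**Lemma A.1** (Covering). Suppose the pseudo-dimension is at most $d$. Let $\alpha,\delta\in(0,\frac12]$ and $Q\doteq d\log\frac1\alpha+\log\frac1\delta$. From $O(Q/\alpha)$ samples one can construct $\mathcal H'\subseteq\mathcal H$ with $\log|\mathcal H'|=O(Q)$ such that, with probability at least $1-\delta$, each $h\in\mathcal H$ has some $h'\in\mathcal H'$ with $\mathbb E_i|u_i(h)-u_i(h')|\le\alpha$.

*Proof.* Draw $n_0$ pairs $(z,t)$, with $z\sim\sum_iw_i\mathcal D_i$ and $t$ independent and uniform on $[0,1]$. Keep one hypothesis for each trace of the sets $S_h$ on these pairs.

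The $\epsilon$-net theorem [Blumer et al., 1989] states that, for a set system of VC dimension $O(d)$, a sample of size $n_0=O(Q/\alpha)$ meets every set of measure above $\alpha$ with probability at least $1-\delta$. Apply it to the sets $S_h\triangle S_{h'}$. These have VC dimension $O(d)$, and measure

$$\mathbb E_z|u(h,z)-u(h',z)|\ge\mathbb E_i|u_i(h)-u_i(h')|.$$

Sauer's lemma gives $\log|\mathcal H'|\le d\log(en_0/d)=O(Q)$. ∎

**Proof of lemma 4.2.** Let $\tau\doteq(a/\bar a)(\eta/x)\in[0,1]$. We first establish item 1, together with

$$\beta\,\mathbb EA^2\le x^{-a}(\beta+\tau/4).\tag{3}$$

Suppose $0\le p\le1$. Then $A=T$, $\beta=\eta/8$, and $\mathbb P(T\ge k)=b_k(p)(1-x)^{k-1}$. Identity (1) gives $\mathbb ET=x^{-a}$. Differentiating (1) gives

$$\mathbb ET^2=\sum_k(2k-1)\mathbb P(T\ge k)=x^{-a}+2a(1-x)x^{-a-1},$$

which implies (3).

Suppose $p<0$, so that $a>1$ and $T$ is geometric with parameter $x$. By (1), $\mathbb EA=x\cdot x^{-a-1}=x^{-a}$. Since $1+a/j\le(1+1/j)^a$, we have $A\le T^a$. A sum of $T$ independent standard exponential variables has conditional mean $T$, and is itself exponential with mean $1/x$. Jensen's inequality thus gives $\mathbb ET^{2a}\le\Gamma(2a+1)x^{-2a}$. Hence $\beta\,\mathbb EA^2\le x^{-a}(\eta/x)^a/4\le x^{-a}\tau/4$, proving (3).

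For item 2, use $y\le3x/2$ to obtain

$$(x/y)^a\le e^{-a(y-x)/y}\le e^{-\tau/3}\le1-\tfrac{5}{18}\tau .$$

As $\beta\le\frac1{32}$, it follows that $(1-\beta)(x/y)^a\le1-\beta-\tau/4$. Multiplying by $x^{-a}$ and applying (3) proves item 2.

For item 3, let $p_+\doteq\max\{0,p\}$. In both cases $\mathbb P(T\ge k)=b_k(p_+)(1-x)^{k-1}$. Also $(1+\eta/2)(1-x)\le1-x/2$. Therefore

$$\mathbb E(1+\tfrac\eta2)^T=1+\tfrac\eta2\sum_k\mathbb P(T\ge k)(1+\tfrac\eta2)^{k-1}\le1+\tfrac\eta2\,(x/2)^{p_+-1}\le1+\eta x^{-a}.\qquad∎$$

**Proof of theorem 4.3.** Apply lemma A.1 with $\alpha=\eta^\kappa/4$ and failure probability $\delta/2$, and condition on a successful cover. For finite $\mathcal H$, take $\mathcal H'=\mathcal H$ instead. Run algorithm 4.1 on fresh samples with

$$N\doteq\left\lceil\frac{78L}{\beta\eta}\right\rceil,\qquad L\doteq\ln\frac{2(|\mathcal H'|+2)}\delta .$$

Since $\beta\eta=\eta^\kappa/(4\Gamma(2\bar a+1))$, the total sample size is as claimed, with $C_p$ bounded on bounded sets.

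For the analysis, let the rounds continue forever. Write

$$G_t(h)\doteq A_tv(h,z_t),\qquad x_{t,i}\doteq v_i(\pi_t)+\eta,\qquad y_{t,i}\doteq x_{t,i}+\frac{\eta}{2\bar a},$$

and extend $G_t$ linearly to lotteries. Given the past and the group $i$ of round $t$, the tosses are independent with heads probability $x_{t,i}\in[\eta,1]$. Moreover, $z_t$ is independent of them.

*Step 1: concentration.* For each expression below, its running product over $t$ is a nonnegative supermartingale starting at $1$:

$$\big(1+\beta G_t(\pi_t)\big)\exp\!\big(-\beta\,\mathbb E_i[x_{t,i}^{-a}v_i(\pi_t)]\big),$$

$$\big(1+\beta G_t(h)\big)^{-1}\exp\!\big(\beta(1-\beta)\,\mathbb E_i[y_{t,i}^{-a}v_i(h)]\big)\qquad(h\in\mathcal H'),$$

$$(1+\eta/2)^{T_t}\exp\!\big(-\eta\,\mathbb E_i\,x_{t,i}^{-a}\big).$$

This follows from $1+s\le e^s$ and the corresponding items of lemma 4.2. For the second expression, we also use $(1+s)^{-1}\le1-s+s^2$ for $s\ge0$, and $v^2\le v$, which give

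$$(1+\beta G_t(h))^{-1}\le1-\beta(A_t-\beta A_t^2)\,v(h,z_t).$$

By Ville's maximal inequality and a union bound, with probability at least $1-\delta/2$ all these products stay below $e^L$ at all times. Assume this event. Let $n$ be the halting round, and put

$$S\doteq\sum_{t\le n}\mathbb E_i\,x_{t,i}^{-a}\ \ge\ n.$$

*Step 2: the budget makes $S$ large.* A complete round uses $T_t+1\le2T_t$ samples, so $\sum_{t\le n}T_t\ge N/2$. The third product and $\ln(1+\eta/2)\ge\eta/3$ give

$$S\ge\frac N6-\frac L\eta\ge\frac{12L}{\beta\eta}.\tag{4}$$

*Step 3: a first-order inequality.* The update rule gives the identity

$$\prod_{t\le n}\big(1+\beta G_t(\pi_t)\big)=\frac1{|\mathcal H'|}\sum_{h\in\mathcal H'}\prod_{t\le n}\big(1+\beta G_t(h)\big).$$

Retain one summand, take logarithms, and apply the bounds on the first two products. For every $h\in\mathcal H'$,

$$(1-\beta)\sum_{t\le n}\mathbb E_i[y_{t,i}^{-a}v_i(h)]\le\sum_{t\le n}\mathbb E_i[x_{t,i}^{-a}v_i(\pi_t)]+\frac{3L}\beta .$$

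By (4), the last term is at most $\eta S/4$. Replacing a cover element by a hypothesis it represents changes the left side by at most $n\alpha\eta^{-a}\le\eta S/4$. By linearity, every lottery $\pi$ on $\mathcal H$ therefore satisfies

$$(1-\beta)\sum_{t\le n}\mathbb E_i[y_{t,i}^{-a}v_i(\pi)]\le\sum_{t\le n}\mathbb E_i\big[x_{t,i}^{-a}(x_{t,i}-\eta/2)\big]\le\sum_{t\le n}\mathbb E_i\,y_{t,i}^{1-a}.\tag{5}$$

The last step uses the tangent bound for the convex function $s\mapsto s^{-a}$:

$$y^{1-a}\ge xy^{-a}\ge x^{-a}\big(x-a(y-x)\big)\ge x^{-a}(x-\eta/2).$$

*Step 4: concavity.* Let $\phi(s)\doteq s^p/p$, or $\ln s$ if $p=0$. This function is increasing and concave, with $\phi'(s)=s^{-a}$. Thus

$$\phi\big((1-\beta)v_i(\pi)\big)\le\phi(y_{t,i})+y_{t,i}^{-a}\big((1-\beta)v_i(\pi)-y_{t,i}\big).$$

Averaging over $t$ and $i$, and applying (5) and Jensen's inequality, yields

$$\mathbb E_i\,\phi\big((1-\beta)v_i(\pi)\big)\le\mathbb E_i\,\phi\big(v_i(\hat\pi)+\tfrac32\eta\big).$$

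Since $v_i(\hat\pi)+2\eta\le1$ and $\beta\le\eta/2$, we have $v_i(\hat\pi)+\frac32\eta\le(1-\beta)(v_i(\hat\pi)+2\eta)$. Monotonicity and homogeneity now give $\mathrm M_p(\boldsymbol v(\pi))\le\mathrm M_p(\boldsymbol v(\hat\pi)+2\eta\boldsymbol1)$. Doubling proves (2). ∎

**Proof of corollary 4.4.** The mixture gives group $i$ utility at least $\frac\gamma{\gamma+\varepsilon}(u_i(\hat\pi)+\varepsilon)$. By (2), its welfare is at least $\frac{\gamma}{\gamma+\varepsilon}\ge1-\varepsilon/\gamma$ times the optimum, and the optimum is at most $1$. ∎

**Proof of lemma 4.5.** Both constructions below return $A=0$ when $x=0$, so we take $x>0$ in the moment calculations.

Suppose $a\ge1$, and write $a=m+s$ with $m=\lfloor a\rfloor$. Toss $m$ times, and set $A=0$ if any toss is tails. Otherwise, toss until the next heads, taking $T$ further tosses, and set $A=b_T(s)\in[0,1]$. By (1), $\mathbb EA=x^mx^s=x^a$. Hence $x\,\mathbb EA^2\le x^{p}=x^{2a+2-\kappa}$. The expected number of tosses is $m+x^{m-1}\le p$.

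Suppose $0<a<1$, so that $\kappa=2$, and let $K\doteq\lceil1/\varepsilon\rceil$. Toss until heads, but give up after the $k$th tails with probability $1/(k+1)$, and never toss more than $K$ times. Toss $k\le K$ then occurs with probability $(1-x)^{k-1}/k$, so the expected number of tosses is at most $1+\ln K$.

Set $A=k\,b_k(a)$ if toss $k$ is heads, and $A=0$ if no heads occurs. Since $b_k(a)\le\exp(-a\sum_{j<k}1/j)\le k^{-a}$, we have $A\le K^{1-a}\le B$.

Let $T$ be geometric with parameter $x$. Then $\mathbb EA=\mathbb E[b_T(a)\mathbb 1_{T\le K}]$, while $\mathbb E\,b_T(a)=x^a$ by (1). Therefore

$$0\le x(x^a-\mathbb EA)\le K^{-a}x(1-x)^K\le K^{-p}\le\varepsilon^p .$$

Finally, $b_k(a)$ decreases in $k$ and $k^{1-a}$ increases. Chebyshev's association inequality and Jensen's inequality give

$$\mathbb EA^2\le\mathbb E[T\,b_T(a)^2]\le\mathbb E[b_T(a)\,T^{1-a}]\le\mathbb E[b_T(a)]\,\mathbb E[T^{1-a}]\le x^{2a-1}.\qquad∎$$

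**Proof of theorem 4.6.** Apply lemma A.1 with $\alpha=\varepsilon^\kappa\le\varepsilon^p$ and failure probability $\frac1{12}$. Let $\pi^\star$ minimize malfare among lotteries on $\mathcal H'$, with value $\mu^\star$. If the cover succeeds, Minkowski's inequality shows that $\mu^\star$ is within $\varepsilon$ of the optimum over lotteries on $\mathcal H$. Condition on $\mathcal H'$.

Set $L\doteq\ln(3|\mathcal H'|)$, and run $n\doteq\lceil L\varepsilon^{-\kappa}\rceil$ rounds. In round $t$, draw $i\sim\boldsymbol w$. Each sample from $\mathcal D_i$ supplies a toss with heads probability $x_{t,i}\doteq u_i(\pi_t)$. Generate $A_t$ by lemma 4.5, draw a fresh $z_t\sim\mathcal D_i$, and let $G_t(h)\doteq A_tu(h,z_t)$. The lotteries are

$$\pi_t(h)\propto e^{-\beta_t\sum_{s<t}G_s(h)},\qquad\beta_t\doteq\sqrt{\frac L{B^2+V_{t-1}}},\qquad V_t\doteq\sum_{s\le t}\mathbb E_{h\sim\pi_s}G_s(h)^2 .$$

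We return their average $\hat\pi$.

We recall the usual regret calculation. The potential

$$\Phi_t(\lambda)\doteq-\frac1\lambda\ln\Big(\frac1{|\mathcal H'|}\sum_he^{-\lambda\sum_{s\le t}G_s(h)}\Big)$$

is nonincreasing in $\lambda>0$, by the power-mean inequality. From $e^{-s}\le1-s+s^2/2$ for $s\ge0$,

$$G_t(\pi_t)\le\Phi_t(\beta_t)-\Phi_{t-1}(\beta_t)+\tfrac12\beta_t(V_t-V_{t-1}).$$

The rates $\beta_t$ are nonincreasing, and $B^2+V_{t-1}\ge V_t$. Summing gives

$$\sum_{t\le n}\big(G_t(\pi_t)-G_t(\pi^\star)\big)\le\frac L{\beta_n}+\sqrt{LV_n}\le2\sqrt{L(B^2+V_n)}.\tag{6}$$

Define $\mu$ by $\mu^p\doteq\frac1n\sum_t\mathbb E\,\mathbb E_i\,x_{t,i}^p$. Convexity and Jensen's inequality give $\mathbb E\,\mathrm M_p(\boldsymbol u(\hat\pi))\le\mu$. We claim that $\mu\le\mu^\star+6\varepsilon$, and may assume $\mu\ge\varepsilon$. Lemma 4.5 gives

$$\mathbb E\sum_tG_t(\pi_t)\ge n(\mu^p-\varepsilon^p),\qquad\mathbb E\sum_tG_t(\pi^\star)\le n\mu^a\mu^\star,$$

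$$\mathbb EV_n\le n\mu^{2a+2-\kappa}\le n\mu^{2a}\varepsilon^{2-\kappa}.$$

The second bound uses Hölder's inequality. The third uses Jensen's inequality, since $0<2a+2-\kappa\le p$. Also $B^2=4\varepsilon^{2a+2-2\kappa}\le4n\mu^{2a}\varepsilon^{2-\kappa}$. Taking expectations in (6) and dividing by $n\mu^a$,

$$\mu\le\mu^\star+\varepsilon+2\sqrt{5L\varepsilon^{2-\kappa}/n}\le\mu^\star+6\varepsilon .$$

The excess malfare of $\hat\pi$ over $\mu^\star$ is nonnegative. By Markov's inequality, it exceeds $72\varepsilon$ with probability at most $\frac1{12}$. Abort if the sample count exceeds twelve times the bound on its mean given by lemma 4.5, which again has probability at most $\frac1{12}$. With probability at least $\frac34$, the total error is at most $73\varepsilon$. Rescaling $\varepsilon$ gives the stated budget, with $C_p$ bounded on bounded sets. ∎

### A.2 Analysis of the Lower Bounds

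We use two observations.

*Random populations.* Let $\nu$ be a law on finitely many *types*, each a distribution of labeled examples. Form $g$ equally weighted groups with types drawn independently from $\nu$. Each newly queried group then has a fresh type from $\nu$, however it is selected.

For any $\xi>0$, all type frequencies lie within a factor $1\pm\xi$ of their probabilities, with probability tending to one as $g\to\infty$. Such a perturbation changes $\mathrm M_p^p$, or $-\ln\mathrm M_0$, by a factor $1\pm\xi$. It therefore changes $\mathrm M_p\in[0,1]$ by $o(1)$ as $\xi\to0$, uniformly over predictors.

Consequently, to refute $(\varepsilon,\frac14)$-correctness, it suffices to force error at least $2\varepsilon$ *under the weights $\nu$* with probability at least $\frac13$, for every $g$. Here $\nu$ may itself be drawn from a finite family. Averaging then supplies a fixed finite population on which the learner fails.

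*Hidden signs.* Let $\sigma$ be uniform on $\{\pm1\}^D$. If a guess of $\sigma$ errs on an expected fraction of at least $\frac25$ of the coordinates, then

$$\mathbb P(\text{at least }D/10\text{ coordinates are wrong})\ge\frac{2/5-1/10}{9/10}=\frac13.\tag{7}$$

Suppose in particular that $\nu$ has one common type, which does not depend on $\sigma$, and $D$ equally likely rare types of fixed total probability at most $s$. Suppose that rare type $e$ depends only on $\sigma_e$. A learner that queries at most $D/(5s)$ groups meets at most $D/5$ rare types in expectation. The remaining signs stay uniform, even if all queried types are revealed. So (7) applies.

**Proof of theorem 5.1.**

*Item 1.* Take all classifiers on $d$ points, and let all groups be identical, so that $\mathrm M_p$ is ordinary accuracy or error. Point $k$ has probability $1/d$, and has label $1$ with probability $\frac12+b\sigma_k$, where $b\doteq20\varepsilon\le\frac14$.

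Flipping one sign changes the law of $N$ samples by KL divergence at most $16b^2N/d$. If $N\le d/(200b^2)$, Pinsker's inequality bounds the total variation by $\frac15$, so each sign is misguessed with probability at least $\frac25$. Guess each sign from the output's more likely label. Each wrong guess contributes excess error at least $b/d$, so (7) forces excess error at least $2\varepsilon$.

*Item 2.* Take all classifiers on $\{0,1,\dots,d\}$ with $h(0)=0$. The common type is the point $0$ with label $0$. Rare type $k$ is the point $k$ with label $(1+\sigma_k)/2$, and has probability $s/d$, where $s\doteq10(4\varepsilon)^p$. The optimal malfare is zero.

Guess signs as in item 1. Each wrong guess gives its type loss at least $\frac12$. If at most $d/(5s)$ groups are queried, (7) forces malfare at least $\frac12(s/10)^{1/p}=2\varepsilon$.

*Item 3.* Set

$$q\doteq-p\ge0,\qquad J\doteq\lfloor1/(80\varepsilon)\rfloor,\qquad x\doteq1/J,\qquad s\doteq x^{1+q}/2,\qquad D\doteq Jd .$$

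The domain is $[J]\times[d]\times\{\pm1\}$. For $j\in[J]$ and $\tau\in\{\pm1\}^d$, hypothesis $h_{j,\tau}$ equals $1$ exactly on the points $(j,k,\tau_k)$, $k\in[d]$. This class shatters $\{(1,k,1):k\in[d]\}$. Any $d+1$ points include two that no hypothesis labels both $1$. The VC dimension is therefore $d$.

The common type has probability $1/(1+s)$, and is uniform on the domain with label $0$. For $e=(j,k)$, rare type $e$ is the point $(e,\sigma_e)$ with label $1$, and has probability $s/((1+s)D)$.

Let $\psi(t)\doteq(t^{-q}-1)/q$, or $-\ln t$ if $q=0$, with $\psi(0)=\infty$. Then

$$\psi(\mathrm M_p(\boldsymbol u))=\mathbb E_i\psi(u_i),\qquad\psi(xt)=x^{-q}\psi(t)+\psi(x),\qquad\psi(t)\ge-\ln t\ge1-t .$$

Identify a randomized classifier $f$ with its probability of predicting $1$. Write $f(e,\sigma_e)=xt_e$ and $f(e,-\sigma_e)=xt'_e$. Rare type $e$ has accuracy $xt_e$, and the common type has accuracy $1-\frac x{2D}\sum_e(t_e+t'_e)$. Since $sx^{-q}=x/2$,

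$$(1+s)\,\psi\big(\mathrm M_p(\boldsymbol u(f))\big)\ \ge\ s\psi(x)+\frac x{2D}\sum_e\big(t_e-\ln t_e+t'_e\big).\tag{8}$$

Every summand is at least $1$. Guess $\sigma_e$ to be a sign at which $f(e,\cdot)$ is largest. A wrong guess implies $t'_e\ge t_e$, so its summand is at least $\min_{t>0}(2t-\ln t)=1+\ln2$.

Suppose the learner queries at most $D/(5s)=\frac25dJ^{2+q}$ groups. By (7), with probability at least $\frac13$ the right side of (8) is at least

$$s\psi(x)+\frac x2+\frac{x\ln2}{20}.$$

Now let $\pi$ choose $j$ uniformly and use $h_{j,\sigma_{(j,\cdot)}}$. This lottery has $t_e=1$ and $t'_e=0$ for all $e$, so

$$(1+s)\,\psi\big(\mathrm M_p(\boldsymbol u(\pi))\big)=s\psi(x)+\psi(1-x/2)=s\psi(x)+\frac x2+O_q(x^2).$$

As $x\to0$, both $s$ and $s\psi(x)$ tend to zero. The function $\psi$ is decreasing and smooth on $(0,\infty)$, with $\psi(1)=0$ and $\psi'(1)=-1$. Hence the welfare of $\pi$ exceeds that of $f$ by at least $(1-o(1))\,x\ln2/20$. For small $\varepsilon$, this is at least $x/40\ge2\varepsilon$. ∎

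**Proof of theorem 5.2.** Theorem 5.1, item 3, gives $n=\Omega(d/\varepsilon^2)$. We obtain $m=\Omega(\varepsilon^{-1/2})$ by moment matching, as used for populations of coins by Tian et al. [2017].

Place all groups at one point where the class takes both labels. A type is the probability $\theta$ of label $0$. Predicting $1$ with probability $f$ gives accuracy $\theta+f(1-2\theta)$, and every $f\in[0,1]$ is realized by a lottery.

Let $k\doteq m+1$ and $s\doteq1/(4k)$. Under both of two type laws $P$ and $Q$, set $\theta=1$ with probability $1-s$. Otherwise draw $j$ uniformly from $\{0,\dots,k-1\}$, and set

$$\theta=\sin^2\frac{\pi j}k\ \text{ under }P,\qquad\theta=\sin^2\frac{\pi(j+1/2)}k\ \text{ under }Q .$$

A polynomial of degree less than $k$ in $\sin^2\omega$ is a trigonometric polynomial of degree less than $k$ in $2\omega$. Its average over $k$ equally spaced values of $2\omega$ does not depend on their offset. So $P$ and $Q$ have the same first $m$ moments, and $m$ samples from a fresh group have the same law under both. The learner's output therefore does too.

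Let $F_P(f)$ and $F_Q(f)$ be the logarithms of Nash welfare, which are concave in $f$, and let $\lambda\doteq s/k$.

Under $Q$, the identity $\sum_{j<k}\csc^2(\pi(j+\frac12)/k)=k^2$ gives

$$F_Q'(0)\le-(1-s)+sk\le-\tfrac12.$$

Every $f\ge\lambda/8$ thus loses at least $\lambda/16$ in $F_Q$.

Under $P$, the type $\theta=0$ has weight $\lambda$. For $f\le\frac12$, every other type's log accuracy has derivative at least $-2$. Hence $F_P'(f)\ge\lambda/f-2\ge2$ on $(0,\lambda/4]$, and every $f<\lambda/8$ loses at least $\lambda/4$ in $F_P$.

Under both laws, the optimal welfare is at least $\frac12$, as $f=\frac12$ shows. So under one of them, with probability at least $\frac12$, the learner loses welfare at least $\frac12(1-e^{-\lambda/16})\ge\lambda/64$. Correctness requires $\lambda/64<2\varepsilon$, that is, $m+1>(512\varepsilon)^{-1/2}$. ∎

**Proof of theorem 3.2.** For $p\le1$, the upper bound follows from theorem 4.3 with accuracy $\varepsilon/2$ and corollary 4.4 with $\gamma=\frac12$. For $p>1$, it is theorem 4.6. Since $\kappa=\max\{2,\,p,\,2-p\}$, theorem 5.1 gives the lower bound. ∎
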